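\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,textwidth=15.2cm,textheight=23.5cm,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\setlist[enumerate,1]{label=\textup{(\arabic*)},leftmargin=*,itemsep=1pt,topsep=3pt}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,ref=\arabic*,leftmargin=*,itemsep=3pt,topsep=3pt}

\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vect}{\operatorname{Vec}_{\K}}
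\newcommand{\Pers}{\operatorname{Pers}_{\K}}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Lan}{Lan}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\PH}{PH}
\newcommand{\by}[2]{\overset{\textup{(#2)}}{#1}}

\title{Gluing Cycles\\[4pt]
\large A Short Proof of the Gluing Theorem\\ for Kan Extensions of Persistent Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of the persistent homology of a point cloud can be assembled from two overlapping pieces? The gluing theorem of Melodia answers this for the left Kan extension along a two-set Lebesgue cover. It identifies the missing classes and decides whether the interleaving distance to the whole is zero, positive or infinite. We prove the full theorem in about a page of linear algebra, with no auxiliary lemma and no cited result. The extension is the module of sums of cycles of the two pieces, divided by the boundaries of the whole. This formula replaces the long exact homology sequence and the checks of naturality and regularity, and it lets the structure maps serve as the required interleaving. Treating the extension as a submodule also gives a stronger statement. The distance lies between \(\rho/(2r)\) and \(\rho\), where \(\rho\) is the length of the longest bar of the quotient and \(r\) bounds the Betti numbers of the whole.

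\medskip
\noindent\textbf{Keywords.} Kan extensions, persistent homology, Mayer--Vietoris theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}
\citet{melodia2026} evaluates a learned representation by comparing a predicted invariant with an observed one. The prediction is the left Kan extension of a source invariant along a change of task, and its distance from the observation is called the transfer discrepancy. The principal result about this quantity is the gluing theorem \citep[Theorem~5.6]{melodia2026}. For a point cloud covered by two pieces with a sufficiently wide overlap, it says that the prediction embeds in the persistent homology of the cloud, describes the quotient, and determines from the quotient when the discrepancy vanishes and when it is infinite.

The original proof has nine steps. It also calls on the pointwise formula for Kan extensions, the long exact homology sequence and a four-step lemma on locally constant modules. Much of this work arises because the extension is built as a cokernel of homology groups, apart from the module with which it is compared. The comparison map must then be shown to be injective, the connecting map to be natural in the scale and the cokernel to be locally constant. Finally an interleaving is assembled from partial inverses of the comparison map.

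We reverse the order of two quotients. The extension is obtained from the cycles of the two pieces by discarding boundaries and by identifying the two copies of each cycle of the overlap. If the identification is made first, the result is
\[
\frac{\text{cycles of the first piece}+\text{cycles of the second piece}}{\text{boundaries of the whole}}
\ \subseteq\
\frac{\text{cycles of the whole}}{\text{boundaries of the whole}}.
\]
Prediction and observation have the same denominator, and the comparison map is an inclusion. The note is organised around this formula.
\begin{enumerate}
\item \textbf{A short proof.} All four parts of the gluing theorem follow, under the original hypotheses, from the isomorphism theorems and a count of dimensions (Theorem~\ref{thm:gluing}).
\item \textbf{A two-sided estimate.} The distance between a module and a submodule is comparable to the length of the longest bar of the quotient, with optimal constants (Proposition~\ref{prop:bounds}). This refines the gluing theorem and is not needed for its proof.
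\item \textbf{The other theorems.} Melodia states three further theorems, on the zero set of the discrepancy, on stability and on margins. Appendix~\ref{app:other} proves them, with one shortcut each.
\end{enumerate}

At a single scale the exact sequence is the theorem of \citet{mayer1929} and \citet{vietoris1930}. Comparing groups of cycles directly is how their theorem was treated before exact sequences became standard \citep{alexandroff1935}, and we claim no novelty for that technique. Persistent versions are due to \citet{difabio2011}, who give a formula for ranks, to \citet{lipsky2011}, who use a spectral sequence, and to \citet{yoon2020}, who use cosheaf homology. The statements about the Kan extension and its distance from the whole are Melodia's, and we know of no other proof of them.

That a map with small kernel and cokernel yields an interleaving is known from \citet{bauer2015} and \citet[Section~4]{govc2018}. Our upper bound is the easiest case of this principle. We have not seen the lower bound of Proposition~\ref{prop:bounds} stated. Its closest relative is the stability theorem of \citet[Theorem~5.4]{bjerkevik2023} for decompositions, where a bound \(r\) on the dimensions likewise leads to a factor \(2r\).

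\section{The Categorical Framework}\label{sec:framework}
\textbf{Conventions.} We keep the notation of \citet{melodia2026}. Fix a field \(\K\), and let \(\Vect\) be its category of vector spaces. A \textbf{persistence module} is a functor \(M:(\mathbb R,\leq)\to\Vect\), with spaces \(M_t\) and structure maps \(M_{s\leq t}\). In the category \(\Pers\) of these modules, sums, intersections, kernels, images and quotients are taken scale by scale. The isomorphism theorems therefore hold in \(\Pers\), and an equality of submodules can be checked on elements, one scale at a time. A module is \textbf{constant} on an interval if its structure maps there are identities. The module \(\K_I\) is constant with value \(\K\) on the interval \(I\) and zero elsewhere.

\textbf{The Extension.} Let \(J:\A\to\B\) be a functor between small categories. A \textbf{left Kan extension} of \(F:\A\to\V\) along \(J\) is a functor \(\Lan_JF:\B\to\V\) with a natural transformation \(F\Rightarrow(\Lan_JF)J\) that is initial among all transformations \(F\Rightarrow GJ\) with \(G:\B\to\V\). If \(\B\) is the terminal category \(\mathbf 1\) with object \(\bullet\), such a transformation is a cocone. In this case \((\Lan_JF)(\bullet)\) is by definition the colimit of \(F\).

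\textbf{The Distance.} For \(\varepsilon\geq0\) the shift \(\Sigma_\varepsilon M\) is the module \(t\mapsto M_{t+\varepsilon}\), and the maps \(M_{t\leq t+\varepsilon}\) form a morphism \(\tau^M_\varepsilon:M\to\Sigma_\varepsilon M\). Morphisms \(\varphi:M\to\Sigma_\varepsilon N\) and \(\psi:N\to\Sigma_\varepsilon M\) form an \(\varepsilon\)-\textbf{interleaving} if
\[
\psi_{t+\varepsilon}\circ\varphi_t=M_{t\leq t+2\varepsilon},\qquad
\varphi_{t+\varepsilon}\circ\psi_t=N_{t\leq t+2\varepsilon}\qquad(t\in\mathbb R).
\]
The infimum of the \(\varepsilon\) for which such a pair exists is \(d_I(M,N)\in[0,\infty]\).

\section{Cycles of Glued Data}\label{sec:gluing}
Throughout this section \((P,d)\) is a finite metric space, totally ordered so that simplices are oriented, and \(T\in\mathbb R\). Chains and homology have coefficients in \(\K\).

\begin{definition}\label{def:cover}
For \(X\subseteq P\) the \textbf{frozen Vietoris--Rips complex} \(\VR^T_t(X)\) consists of the nonempty subsets of \(X\) of diameter at most \(\min\{t,T\}\). Its homology in degree \(n\in\mathbb Z\), as \(t\) varies, is the persistence module \(\PH^T_n(X)\), which is zero for \(n<0\). Subsets \(U_1,U_2\subseteq P\) form a \(T\)-\textbf{Lebesgue cover} if each nonempty subset of \(P\) of diameter at most \(T\) lies in one of them.
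\end{definition}

\begin{example}\label{ex:rhombus}
The points \((0,\pm3)\) and \((\pm4,0)\) of the plane form a rhombus \(P\) with sides \(5\) and diagonals \(6\) and \(8\). Let \(U_1\) omit one end of the long diagonal and \(U_2\) the other. This is a \(T\)-Lebesgue cover for every \(T<8\).
\end{example}

Put \(U_{12}\coloneqq U_1\cap U_2\). The inclusions induce a diagram
\[
F^T_n:\qquad \PH^T_n(U_1)\xleftarrow{\ i_1\ }\PH^T_n(U_{12})\xrightarrow{\ i_2\ }\PH^T_n(U_2),
\]
and \(J_2\) denotes the functor from its index category to \(\mathbf 1\). Let
\[
\mu_n\coloneqq(i_1,-i_2):\PH^T_n(U_{12})\to\PH^T_n(U_1)\oplus\PH^T_n(U_2),
\]
and let \(\chi_n:(\Lan_{J_2}F^T_n)(\bullet)\to\PH^T_n(P)\) be the comparison map given by the inclusions into \(P\).

\begin{theorem}[{\citealp[Theorem~5.6]{melodia2026}}]\label{thm:gluing}
For every \(T\)-Lebesgue cover \(U_1,U_2\) of \(P\) and every \(n\geq0\) the following hold.
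\begin{enumerate}
\item\label{it:exact} \textbf{Exact Sequence.} The comparison map is part of a short exact sequence in \(\Pers\),
\[
0\to(\Lan_{J_2}F^T_n)(\bullet)\xrightarrow{\chi_n}\PH^T_n(P)\xrightarrow{\delta_n}\ker\mu_{n-1}\to0.
\]
\item\label{it:criterion} \textbf{Criterion.} The conditions that \(\chi_n\) is invertible, that \((\Lan_{J_2}F^T_n)(\bullet)\cong\PH^T_n(P)\) and that \(\ker\mu_{n-1}=0\) are equivalent. They are satisfied for \(n=0\).
\item\label{it:distance} \textbf{Distance.} The number \(d_I\bigl((\Lan_{J_2}F^T_n)(\bullet),\PH^T_n(P)\bigr)\) is \(0\) iff \(\ker\mu_{n-1}=0\), and it is \(\infty\) iff \((\ker\mu_{n-1})_T\neq0\).
\item\label{it:signature} \textbf{Essential Signature.} The dimensions \(h_k(X)\coloneqq\dim\PH^T_k(X)_T\) and \(e_k\coloneqq\dim\bigl((\Lan_{J_2}F^T_k)(\bullet)\bigr)_T\) satisfy \(e_0=h_0(P)\) and
\[
e_{k+1}=h_{k+1}(P)-h_k(U_{12})+h_k(U_1)+h_k(U_2)-e_k\qquad(k\geq0).
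\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(A_k\) and \(B_k\) be the persistence modules of \(k\)-chains of \(\VR^T_t(U_1)\) and \(\VR^T_t(U_2)\), regarded as chains of \(\VR^T_t(P)\). They are spanned by simplices, so the chains of \(U_{12}\) are \(A_k\cap B_k\), and by the Lebesgue condition the chains of \(P\) are \(A_k+B_k\). Let \(Z_A\), \(Z_B\) and \(Z\) be the cycles in \(A_n\), \(B_n\) and \(A_n+B_n\). The boundaries of \(P\) are \(D\coloneqq\partial A_{n+1}+\partial B_{n+1}\). Put
\begin{equation}\label{eq:LNQ}
L\coloneqq\frac{Z_A+Z_B}{D}\ \subseteq\ N\coloneqq\frac{Z}{D},\qquad\quad
Q\coloneqq\frac{\partial A_n\cap\partial B_n}{\partial(A_n\cap B_n)}.
\end{equation}
Then \(N=\PH^T_n(P)\). Also \(Q=\ker\mu_{n-1}\), as both consist of the classes of the overlap that bound in each piece.
\begin{steps}
\item\label{st:extension} \textbf{The Extension Is \(L\).} A cocone on \(F^T_n\) amounts to a morphism out of \(\PH^T_n(U_1)\oplus\PH^T_n(U_2)\) that kills the image of \(\mu_n\), so the extension is \(\coker\mu_n\). This is \(Z_A\oplus Z_B\) divided by the pairs \((x,-x)\) with \(x\in Z_A\cap Z_B\) and by \(\partial A_{n+1}\oplus\partial B_{n+1}\). The pairs form the kernel of addition. Dividing by them first leaves \(Z_A+Z_B\), in which the second submodule becomes \(D\). So addition identifies the extension with \(L\), and \(\chi_n\) with the inclusion \(L\subseteq N\).

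\item\label{st:quotient} \textbf{The Quotient Is \(Q\).} The module \(E\coloneqq\{(a,b)\in A_n\oplus B_n\mid\partial a=-\partial b\}\) maps onto \(N/L\) by \((a,b)\mapsto[a+b]\) and onto \(Q\) by \((a,b)\mapsto[\partial a]\). These morphisms have the same kernel, since
\[
a+b\in Z_A+Z_B
\ \by{\Longleftrightarrow}{a}\
\exists x\in A_n\cap B_n:\ \partial(a-x)=\partial(b+x)=0
\ \by{\Longleftrightarrow}{b}\
\partial a\in\partial(A_n\cap B_n).
\]
Here (a) holds because the splittings of \(a+b\) in \(A_n+B_n\) are exactly the sums \((a-x)+(b+x)\) with \(x\in A_n\cap B_n\), and (b) because \(\partial a=-\partial b\). Thus \(N/L\cong Q\) in \(\Pers\), which is \ref{it:exact}.

\item\label{st:count} \textbf{Dimensions.} If \(Q=0\), as it is for \(n=0\), then \(L=N\). If \(Q_t\neq0\), then \(\dim L_t<\dim N_t<\infty\), so \(L\not\cong N\). This is \ref{it:criterion}, and it includes \(e_0=h_0(P)\). By \ref{it:exact} and rank--nullity for \(\mu_k\), whose cokernel at \(T\) has dimension \(e_k\),
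\[
h_{k+1}(P)-e_{k+1}=\dim(\ker\mu_k)_T=e_k+h_k(U_{12})-h_k(U_1)-h_k(U_2),
\]
which is \ref{it:signature}.

\item\label{st:distance} \textbf{The Distance.} If \(Q=0\), then \(L=N\) and the distance is \(0\). Suppose \(Q_t\neq0\). Let \(t'\) be the least value of the metric in \((t,T]\), or \(\infty\) if there is none. The complexes do not change on \([t,t')\), so by \eqref{eq:LNQ} neither do \(L\) and \(N\). An \(\varepsilon\)-interleaving with \(t+2\varepsilon<t'\) would factor the identity of \(N_t\) through the smaller space \(L_t\). Hence \(d_I(L,N)\geq(t'-t)/2\), which is positive, and infinite for \(t=T\).

Finally suppose \(Q_T=0\), and put \(\varepsilon\coloneqq\max\{T,0\}\). Since \(N_t=0\) for \(t<0\) and \(L_s=N_s\) for \(s\geq T\), the morphism \(\tau^N_\varepsilon\) takes values in \(\Sigma_\varepsilon L\). Read once as \(L\to\Sigma_\varepsilon N\) and once as \(N\to\Sigma_\varepsilon L\), it is an \(\varepsilon\)-interleaving, because structure maps compose. So the distance is finite, which completes \ref{it:distance}.\qedhere
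\end{steps}
\end{proof}

In Example~\ref{ex:rhombus} take \(n=1\). A triangle is present as soon as its three edges are, so every cycle of a piece bounds and \(L=0\). The module \(N\cong Q\) is \(0\) for \(T<5\), \(\K_{[5,\infty)}\) for \(5\leq T<6\) and \(\K_{[5,6)}\) for \(6\leq T<8\). The distances are \(0\), \(\infty\) and \(1/2\), so all cases of \ref{it:distance} occur on four points.

\begin{remark}\label{rem:comparison}
We have kept three arguments from Melodia's proof: the colimit is a cokernel, the dimensions are counted as in Step~\ref{st:count}, and an identity cannot factor through a smaller space. The rest changes as follows. The second to fifth steps of that proof set up a short exact sequence of complexes, invoke the long exact sequence and check naturality. Here the injectivity of \(\chi_n\) is read off \eqref{eq:LNQ}, and Step~\ref{st:quotient} is the entire remaining computation. It makes no choices, so neither independence of representatives nor naturality has to be checked. The seventh step, which carries local constancy over to the cokernel, is unnecessary because \eqref{eq:LNQ} is written in terms of the chains. The eighth step defines an interleaving piecewise from inverses of \(\chi_n\) and verifies its naturality and its two identities case by case. Here both halves of the interleaving are \(\tau^N_\varepsilon\).
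\end{remark}

\section{The Size of the Discrepancy}\label{sec:size}
Both halves of Step~\ref{st:distance} have quantitative forms that apply to any submodule. For a persistence module \(Q\) put
\[
\rho(Q)\coloneqq\inf\{\varepsilon\geq0\mid\tau^Q_\varepsilon=0\}\in[0,\infty].
\]
For a finite direct sum of modules \(\K_I\) this is the length of the longest bar \(I\).

\begin{proposition}\label{prop:bounds}
Let \(r\geq1\) be an integer, let \(L\subseteq N\) be persistence modules with \(\dim N_t\leq r\) for all \(t\), and let \(Q\coloneqq N/L\). Then
\[
\frac{\rho(Q)}{2r}\leq d_I(L,N)\leq\rho(Q),
\]
and for no \(r\) can either constant be improved.
\end{proposition}

\begin{proof}
~\begin{steps}
\item \textbf{The Upper Bound.} If \(\tau^Q_\varepsilon=0\), then \(\tau^N_\varepsilon\) takes values in \(\Sigma_\varepsilon L\) and gives an \(\varepsilon\)-interleaving as before.

\item \textbf{The Lower Bound.} Let \((\varphi,\psi)\) be an \(\varepsilon\)-interleaving of \(L\) and \(N\). Whenever \(Q_{s\leq t}\neq0\),
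\[
\rank N_{s-\varepsilon\leq t+\varepsilon}\by{\leq}{a}\rank L_{s\leq t}\by{<}{b}\rank N_{s\leq t}.
\]
Here (a) follows from \(N_{s-\varepsilon\leq t+\varepsilon}=\varphi_t\circ L_{s\leq t}\circ\psi_{s-\varepsilon}\). For (b), the image of \(N_{s\leq t}\) contains that of \(L_{s\leq t}\) and does not lie in \(L_t\). Suppose \(Q_{u-r\varepsilon\leq u+r\varepsilon}\neq0\) for some \(u\). Then \(Q_{u-k\varepsilon\leq u+k\varepsilon}\neq0\) for \(k=0,\ldots,r\), so the rank of \(N_{u-k\varepsilon\leq u+k\varepsilon}\) drops \(r+1\) times as \(k\) runs from \(0\) to \(r+1\). This is impossible, since it starts at \(\dim N_u\leq r\). Hence \(\rho(Q)\leq2r\varepsilon\).

\item \textbf{Sharpness.} For \(L=\K_{[1,\infty)}\subseteq N=\K_{[0,\infty)}\) one has \(\rho(Q)=1\). There is no \(\varepsilon\)-interleaving with \(\varepsilon<1\), because \(N_{0\leq2\varepsilon}\neq0\) and \(L_\varepsilon=0\). For the other constant let \(N\coloneqq\bigoplus_{k=1}^{r}\K_{[-k,k)}\), and let \(L\) omit the last summand, so that \(\rho(Q)=2r\). For \(k=0,\ldots,r-1\) the modules \(\K_{[-k,k)}\) and \(\K_{[-k-1,k+1)}\) are \(1\)-interleaved by the maps that are identities wherever source and target are both nonzero. Their direct sum gives \(d_I(L,N)\leq1\).\qedhere
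\end{steps}
\end{proof}

For a gluing one has \(Q=\ker\mu_{n-1}\). Its longest bar, which depends only on the pieces and their overlap, thus determines the discrepancy up to the factor \(2r\). The rhombus with \(6\leq T<8\) attains the lower bound, with \(r=\rho(Q)=1\).

\section{Conclusion}\label{sec:conclusion}
The extension of persistent homology along a two-set Lebesgue cover has all the boundaries of the whole and only those cycles that are sums of cycles of the pieces. The gluing theorem follows from this description by linear algebra (Theorem~\ref{thm:gluing}), and a count of ranks estimates the discrepancy from both sides (Proposition~\ref{prop:bounds}).

Like the theorem, the argument is confined to two sets. Step~\ref{st:extension} uses that all relations between two subspaces come from their intersection, and three lines in a plane show that this fails for three subspaces. The examples for the sharpness of Proposition~\ref{prop:bounds} are abstract modules, and we do not claim that all of them arise from point clouds.

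\appendix
\section{The Zero Set, Stability and Margins}\label{app:other}
The results below are independent of Theorem~\ref{thm:gluing}. Throughout, \(J:\A\to\B\) is a functor between small categories.

\textbf{The Zero Set.} Let \(\mathcal S\) be a class of objects of a cocomplete category \(\V\), closed under isomorphism, and let \(d_\V\) be an extended pseudometric on its set of isomorphism classes. It is \textbf{separated} if distance zero implies isomorphism. For \(F:\A\to\V\) and \(G:\B\to\V\) such that \(\Lan_JF\) and \(G\) take values in \(\mathcal S\), the \textbf{transfer discrepancy} is
\[
\Comp_J(F,G)\coloneqq\sup_b d_\V\bigl((\Lan_JF)(b),G(b)\bigr)\in[0,\infty].
\]
Let \(\mathcal T_\varepsilon\) be the class of those \(G\) for which it is at most \(\varepsilon\). The one part of the next theorem that goes beyond the definitions is a counterexample. Melodia obtains it by computing an extension over comma categories. Taking \(J\) to be an identity avoids that computation.

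\begin{theorem}[{\citealp[Theorem~2.8]{melodia2026}}]
Let \(\Lan_JF\) and \(G\) take values in \(\mathcal S\).
\begin{enumerate}
\item \textbf{Membership and Invariance.} Each \(\mathcal T_\varepsilon\) is closed under natural isomorphism, and \(\mathcal T_0\) contains \(\Lan_JF\).
\item \textbf{Zero Class and Separation.} One has \(G\in\mathcal T_0\) iff \((\Lan_JF)(b)\) and \(G(b)\) are at distance zero for all \(b\). For separated \(d_\V\) this holds iff they are isomorphic for all \(b\).
\item \textbf{Strictness.} If \(G\cong\Lan_JF\), then \(G\in\mathcal T_0\). The converse is true for discrete \(\B\) and separated \(d_\V\). For \(\V=\Vect\) there are \(J\), \(F\) and \(G\), with \(F\), \(\Lan_JF\) and \(G\) finite-dimensional at every object, that violate the converse for every distance.
\end{enumerate}
\end{theorem}

\begin{proof}
The terms of the supremum depend only on isomorphism classes, and the supremum is zero iff all terms are. This gives (1), (2) and the first claim of (3). On a discrete category every family of isomorphisms is natural, which gives the second. For the third let \(J\) be the identity of the category \(0\to1\), so that \(\Lan_JF=F\). The functors \(F=(\operatorname{id}:\K\to\K)\) and \(G=(0:\K\to\K)\) agree on objects, but their maps have different ranks, so they are not isomorphic.
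\end{proof}

\textbf{Stability.} The definition of \(d_I\) makes sense for functors from \((\mathbb R,\leq)\) to any category, and it gives an extended pseudometric that vanishes on isomorphic functors \citep[Theorem~3.3]{bubenik2014}. A diagram \(\mathcal C\to\Pers\) is the same as a functor \((\mathbb R,\leq)\to\Vect^{\mathcal C}\), and the resulting distance is Melodia's \(d_I^{\mathcal C}\). Put \(\Comp^{\mathrm{nat}}_J(F,G)\coloneqq d_I^{\B}(\Lan_JF,G)\). With the variables in this order, the observation of \citet{bubenik2014} that functors preserve interleavings replaces the original computation with units.

\begin{theorem}[{\citealp[Theorem~3.8]{melodia2026}}]
All \(F,F':\A\to\Pers\) and \(G,G':\B\to\Pers\) satisfy \(d_I^{\B}(\Lan_JF,\Lan_JF')\leq d_I^{\A}(F,F')\) and
\[
\Comp^{\mathrm{nat}}_J(F,G)\leq\Comp^{\mathrm{nat}}_J(F',G')+d_I^{\A}(F,F')+d_I^{\B}(G,G').
\]
If the two discrepancies are finite, they differ by at most \(d_I^{\A}(F,F')+d_I^{\B}(G,G')\).
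\end{theorem}

\begin{proof}
As \(\Vect\) is cocomplete, restriction along \(J\) has a left adjoint \(\Lambda:\Vect^{\A}\to\Vect^{\B}\) \citep[Section~X.3]{maclane1998}. Its unit and counit, applied at each scale, make postcomposition with \(\Lambda\) left adjoint to restriction of diagrams in \(\Pers\). So \(\Lan_JF\cong\Lambda\circ F\). Applying \(\Lambda\) to an \(\varepsilon\)-interleaving of \(F\) and \(F'\) gives one of \(\Lambda\circ F\) and \(\Lambda\circ F'\), which proves the first inequality. The triangle inequality and symmetry give the other two.
\end{proof}

\textbf{Margins.} Let \(T\geq0\), and let \(y:P\to C\) label a finite metric space by a finite set, with classes \(P_c\coloneqq y^{-1}(c)\). Regard \(C\) as a discrete category, let \(J:C\to\mathbf 1\), and put \(F_n(c)\coloneqq\PH^T_n(P_c)\) and \(G_n(\bullet)\coloneqq\PH^T_n(P)\). The extension is \(\bigoplus_c\PH^T_n(P_c)\), and the inclusions induce a map \(\chi_n\) from it to \(\PH^T_n(P)\). Write \(\Omega\coloneqq\Comp_J(F_0,G_0)\) for the discrepancy in the distance \(d_I\).

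A \textbf{head} is a family \(s\) of maps \(s_c:P\to\mathbb R\), called \(\lambda\)-Lipschitz if each \(s_c\) is. Its \textbf{margin} at \(x\) is \(m_s(x)\coloneqq\min_{c\neq y(x)}(s_{y(x)}(x)-s_c(x))\). Call a pair \(x,x'\) \textbf{mixed} if \(y(x)\neq y(x')\). Let \(\delta\) be the least distance of a mixed pair, and let \(\gamma\) be the supremum of \(\min_xm_s(x)\) over the \(1\)-Lipschitz heads. Empty minima are \(\infty\). The mixed pairs at distance at most \(T\) are the edges of a graph \(\Gamma\) on \(P\). The proof below follows the original, except that multiples of indicator functions replace the distances to the classes, so that empty classes need no separate treatment.

\begin{theorem}[{\citealp[Theorem~6.3]{melodia2026}}]
In this setting the following hold.
\begin{enumerate}
\item \textbf{Margin Bound.} For a \(\lambda\)-Lipschitz head and a mixed pair, \(m_s(x)+m_s(x')\leq2\lambda\,d(x,x')\), so one of the two margins is at most \(\lambda\,d(x,x')\).
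\item \textbf{Optimal Margin.} One has \(\gamma=\delta\), and some head attains this value if it is finite.
\item \textbf{Transfer Criterion.} These seven conditions are equivalent: \(\chi_0\) is invertible; \(\Lan_JF_0\cong G_0\); \(\Omega=0\); \(\Omega<\infty\); \(\delta>T\); \(\gamma>T\); some \(1\)-Lipschitz head has all margins above \(T\). They make every \(\chi_n\) invertible. In particular \(\Omega=\infty\) if \(\gamma\leq T\).
\item \textbf{Margin Violations.} For a \(\lambda\)-Lipschitz head the set \(\{x\mid m_s(x)\leq\lambda T\}\) meets every edge of \(\Gamma\), so it is at least as large as any matching in \(\Gamma\). If \(\Omega\neq0\), then \(\Gamma\) has an edge.
\item \textbf{Linear Heads.} If \(P\) lies in a Euclidean space and \(s_c(x)=\langle w_c,x\rangle+b_c\), then \(s_c\) is \(\lVert w_c\rVert\)-Lipschitz and mixed pairs satisfy \(m_s(x)+m_s(x')\leq\lVert w_{y(x)}-w_{y(x')}\rVert\,\lVert x-x'\rVert\). If \(\Omega\neq0\), the smaller margin of some mixed pair is at most \(\frac T2\lVert w_{y(x)}-w_{y(x')}\rVert\leq T\max_c\lVert w_c\rVert\).
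\end{enumerate}
\end{theorem}

\begin{proof}
~\begin{steps}
\item \textbf{A Mixed Pair.} With \(g\coloneqq s_{y(x)}-s_{y(x')}\) one has \(m_s(x)+m_s(x')\leq g(x)-g(x')\). For a \(\lambda\)-Lipschitz head, \(g\) is \(2\lambda\)-Lipschitz. An affine function with gradient \(w\) is \(\lVert w\rVert\)-Lipschitz. This gives (1), the inequality \(\gamma\leq\delta\), and the first sentences of (4) and (5).
\item \textbf{Indicator Heads.} For a real \(v\) with \(0\leq v\leq\delta\) let \(s_c\) be \(v\) on \(P_c\) and \(0\) elsewhere. This head is \(1\)-Lipschitz and has all margins at least \(v\). This gives (2) and, as \(P\) is finite, the equivalence of the last three conditions of (3).
\item \textbf{The Dichotomy.} If \(\delta>T\), each \(\VR^T_t(P)\) is the disjoint union of the \(\VR^T_t(P_c)\). Then all \(\chi_n\) are invertible, and the first four conditions of (3) hold. If \(\delta\leq T\), an edge joins two classes, so \(\VR^T_T(P)\) has fewer components than the \(\VR^T_T(P_c)\) together. Both degree-zero modules are constant from \(T\) on, so an interleaving would factor the identity of the larger space through the smaller. Thus \(\Omega=\infty\), and the four conditions fail. This proves (3). In particular \(\Omega\neq0\) forces an edge of \(\Gamma\), and the first step applied to that edge completes (4) and (5).\qedhere
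\end{steps}
\end{proof}

\end{document}
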